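# Convergence rates of nonadaptive algorithms for minimizing a Wiener process with arbitrary noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonadaptive global minimization of a Wiener path from evaluations with additive, independent, identically distributed noise. For Gaussian noise the best error after $n$ evaluations has order $n^{-1/4}$. We allow the noise to have any known distribution, with no assumption on densities, shape or moments, and we allow repeated evaluations at a point. The number of evaluations needed for mean error $\varepsilon$ is determined, up to a factor $\varepsilon^{o(1)}$, by a scalar testing problem for the noise. A lower bound of order $n^{-1/4}$ holds if and only if the noise has finite Fisher information. Every rate $n^{-\alpha+o(1)}$ with $1/4\le\alpha\le1/2$ occurs for a continuous noise density arbitrarily close to the normal density.

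**Keywords** Global optimization · Wiener process · Noisy information · Lower bounds

## 1 Introduction

The Wiener process is a standard model for comparing global optimization algorithms by their average error. For nonadaptive algorithms with exact evaluations, Ritter [13] proved that the optimal error has order $n^{-1/2}$. With Gaussian noise, equispaced points give order $n^{-1/4}$ [4]. Calvin [3] showed that no other choice of points improves this order for the root mean-squared error of the minimum of the conditional mean. Adaptive algorithms can attain $n^{-1/2}$ up to logarithmic factors [14].

These results leave open how much of the exponent $1/4$ is due to normality. Irregular noise is known to permit faster estimation. This is classical for a location parameter [9], and densities with jumps have been studied for regression [12] and for volatility estimation [1]. For general noise, however, two-point testing bounds can be far from attainable, even for a single location parameter [5].

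We determine the complexity, up to a subpolynomial factor, for every known noise distribution. Let $N(\delta)$ be the number of noisy observations needed to guess, with probability $3/4$, the sign of a number drawn uniformly from $[-\delta,\delta]$. Put
$$M=M(\varepsilon)=\inf_{0<\delta\le\varepsilon}\frac{N(\delta)}{\delta^2}.$$
We prove that, for small $\varepsilon$, the number of nonadaptive evaluations needed for mean error $\varepsilon$ lies between
$$M\exp\left(-C\sqrt{\log M\,\log\log M}\right)\qquad\text{and}\qquad CM\log^2M,$$
where $C$ does not depend on the noise. The lower bound is the main result. It covers all choices of points and all estimators, both of the minimizer and of the minimum.

We also identify the noise distributions for which a bound of order $n^{-1/4}$ holds, and we describe all possible complexity functions up to factors $\varepsilon^{o(1)}$. Finally, we show that for some noise distributions, and infinitely many $n$, equispaced points are worse than the best points by a factor of almost $n^{1/4}$.

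Section 2 sets out the problem, and Sect. 3 constructs a coupling of conditional distributions. The lower and upper bounds are proved in Sects. 4 and 5. The remaining results are in Sect. 6.

## 2 Problem description

Let $f$ be a standard Wiener process on $[0,1]$, with minimum $f^*$ attained at $t^*$. Let $\nu$ be any Borel probability measure on $\mathbb R$. A nonadaptive algorithm, which may depend on $\nu$, chooses $0\le t_1\le\dots\le t_n\le1$ and observes
$$y_i=f(t_i)+\xi_i,\qquad 1\le i\le n.$$
The $\xi_i$ have law $\nu$ and are independent of each other and of $f$, also when points are repeated.

In the *location problem* the algorithm returns $\hat t(y)\in[0,1]$, with loss $\mathcal L=f(\hat t)-f^*$. In the *value problem* it returns $\hat f(y)\in\mathbb R$, with loss $\mathcal L=|\hat f-f^*|$. All statements below hold for each problem. Define
$$e_n(\nu)=\inf E\mathcal L,\qquad n(\varepsilon,\nu)=\min\{n\ge1:e_n(\nu)\le\varepsilon\},$$
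where the infimum is over nonadaptive algorithms with $n$ evaluations. By Fubini's theorem, randomization does not reduce $e_n$. Lower bounds on $e_n$ also bound the root mean-squared error used in [3].

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $d$ for the total variation distance between the laws of two random elements, and $\mathbf 1$ for a vector of ones. From the noise-free theory [13] we use
$$E\Big(\min_{1\le j\le m}f(j/m)-f^*\Big)\le Cm^{-1/2}.\tag{1}$$

Let $\xi=(\xi_1,\dots,\xi_k)$, and let $U$ be uniform on $[0,\delta]$ and independent of $\xi$. Set
$$a(k,\delta)=d\big(\xi+U\mathbf 1,\ \xi+(U-\delta)\mathbf 1\big),\qquad a(0,\delta)=0.$$
The best probability of guessing the sign in Sect. 1 from $k$ observations is $(1+a(k,\delta))/2$, so
$$N(\delta)=\min\{k:a(k,\delta)\ge1/2\}.$$
The function $M(\varepsilon)$ is nonincreasing and is at least $\varepsilon^{-2}$. For standard normal noise it has order $\varepsilon^{-4}$, and for uniform noise it has order $\varepsilon^{-3}$.

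To see why $M$ involves an infimum, let $\varphi$ be the standard normal density and take a noise density proportional to $\varphi(x)(2+\cos\lambda x)$, with $\lambda$ large. Computing as in the proof of Theorem 4 gives $N(1/\lambda)\le C$, while $N(\delta)$ has order $\delta^{-2}$ for $C/\lambda\le\delta\le1$. If $\lambda=\varepsilon^{-3/2}$, estimating $\varepsilon^{-2}$ function values separately to accuracy $\varepsilon$ costs order $\varepsilon^{-4}$. Yet $M(\varepsilon)$ has order $\varepsilon^{-3}$: it is cheaper to follow the path at a much finer resolution than was requested.

For fixed points $t_i$, let $r(\nu)$ be the infimum of $E\min(\mathcal L,1)$ over all output rules. The infima defining $r$ and $e_n$ may be restricted to bounded continuous rules, by approximation in probability and in $L^1$, respectively. For such rules the expectations are continuous under weak convergence of $\nu$. Hence $r$ and $e_n$ are upper semicontinuous. In particular,
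$$r(\nu)\ge\limsup_{s\downarrow0}r\big(\nu*\mathcal N(0,s^2)\big).\tag{2}$$

## 3 The conditional distribution

Fix the points $t_i$, and suppose in this section that $\nu$ has a positive, bounded, continuous density $p$. Extend $f$ to a two-sided Wiener process. For an interval $J=(u,v]$, where $v=\infty$ is allowed, put
$$Y_J=\big(f(t_i)-f(u)+\xi_i\big)_{t_i\in J},\qquad \tau(J,x)=d(Y_J,Y_J+x\mathbf 1).$$
For bounded $J$, put
$$\tau(J)=\sup_{|x|\le|J|^{1/2}}\tau(J,x),\qquad \kappa(J)=|J|^{-1/2}\,\big\|E\big(f(v)-f(u)\mid Y_J\big)\big\|_2 .$$
Thus $\tau(J)$ measures the information in $J$ about the level of the path, and $\kappa(J)$ measures the information about its increment. Both lie in $[0,1]$ and vanish if $J$ contains no $t_i$.

The function $\tau(J,x)$ is nondecreasing in $v$, and it is even and subadditive in $x$. Therefore
$$\tau(J,x)\le\big(1+|x|\,|J|^{-1/2}\big)\tau(J).\tag{3}$$
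To handle arbitrary points we integrate over position:
$$\bar\tau(\ell)=\int_{\mathbb R}\tau((u,u+\ell])\,du,\qquad\bar\kappa(\ell)=\int_{\mathbb R}\kappa((u,u+\ell])^3\,du .$$
The number of evaluations in $(u,u+\ell]$ has integral $n\ell$, so $\bar\tau(\ell)\le n\ell$.

Let $J_j=(u_{j-1},u_j]$, $1\le j\le m$, be consecutive bounded intervals. A *copy started at $x$* is a Wiener process on $[u_0,\infty)$ with initial value $x$, together with its noisy observations at the points $t_i>u_0$.

We couple copies $(w,y)$ and $(w',y')$ started at $0$ and $x$, one interval at a time. Given the past, draw the two observation vectors in $J_j$ from a maximal coupling of their laws. Then draw the two paths on $J_j$ independently, each from its conditional distribution given its own initial value and observations. After $u_m$, continue the copies independently.

Let $\mathcal G_j$ be generated by both copies up to time $u_j$. Let $\Delta_j,\Delta_j'$ be their increments over $J_j$, and put $D_j=w'(u_j)-w(u_j)$. The coupling has three properties.

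**(P1)** Given $\mathcal G_{j-1}$, each of $\Delta_j,\Delta'_j$ has law $\mathcal N(0,|J_j|)$, and
$$|E(\Delta_j\Delta_j'\mid\mathcal G_{j-1})|\le\kappa(J_j)^2|J_j|.$$

**(P2)** Given $\mathcal G_{j-1}$, the observations in $J_j$ differ with probability $\tau(J_j,D_{j-1})$.

**(P3)** For each $j_0\in\{1,\dots,m\}$ there is a third copy $(w'',y'')$, started at $x$, with the following property. If $y=y'$ on $(u_0,u_m]$ and $w,w'$ meet in $[u_{j_0-1},u_m]$, then $y''=y$, and $w''$ follows $w'$ until the first such meeting and follows $w$ afterwards.

For (P1), condition on the observations in $J_j$ and apply the Cauchy–Schwarz inequality to the two conditional means. Property (P2) holds by construction.

For (P3) we use the path switching argument of Karlin and McGregor [11]. Condition on $\mathcal G_{j-1}$, and let $z,z'$ be the current values of the paths. Write $P_z$ for Wiener measure on $\overline{J_j}$ started at $z$, and set
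$$\Lambda(y,w)=\prod_{t_i\in J_j}p(y_i-w(t_i)),\qquad g_z(y)=\int\Lambda(y,w)\,P_z(dw).$$
On the event that the observations in $J_j$ agree, the joint law of the common observations and the two paths is
$$\frac{\min(g_z(y),g_{z'}(y))}{g_z(y)g_{z'}(y)}\,\Lambda(y,w)\Lambda(y,w')\,dy\,P_z(dw)\,P_{z'}(dw').$$
Exchange the paths after their first meeting in $\overline{J_j}$, if there is one. This preserves $P_z\times P_{z'}$ by the strong Markov property, and it leaves $\Lambda(y,w)\Lambda(y,w')$ unchanged. It therefore preserves the displayed measure.

Now let the third copy equal the second until the first interval $J_j$, $j\ge j_0$, in which the observations agree and in whose closure the paths meet. Make the exchange there, and follow the first copy from then on. On each interval, given the past, the third copy has the law of a copy started at its current value. This proves (P3).

## 4 Lower bound

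We first derive the main result from four lemmas, which are stated and proved afterwards.

**Theorem 1** *There are absolute constants $C,\varepsilon_0>0$ such that, for every $\nu$ and $0<\varepsilon\le\varepsilon_0$, the number $M=M(\varepsilon)$ is finite and*
$$n(\varepsilon,\nu)\ge M\exp\left(-C\sqrt{\log M\,\log\log M}\right).$$

The proof is an induction on scales. Most very short intervals contain no evaluation points. If short intervals carry little information about the level of the path, then they carry little information about its increments (Lemma 2). Two paths that start close together can then produce the same observations until they meet. So a small shift of *all* later observations is hard to detect (Lemma 3). We may therefore add a small uniform shift at little cost, after which the definition of $M$ shows that much larger shifts are also hard to detect. This advances the induction. At intervals of length about $\varepsilon^2$, Lemma 4 gives the error bound.

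*Proof* By Lemma 1, $M$ is finite and
$$a(k,\delta)\le C\left(\frac{k}{M\delta^2}\right)^{1/10},\qquad 0<\delta\le\varepsilon.\tag{4}$$
Fix any $n$ points. We bound $r(\nu)$ from below using only (4) and $M\ge\varepsilon^{-2}$. Convolving $\nu$ with a normal law does not increase $a(k,\delta)$. By (2), we may therefore keep the number $M$ fixed and assume that $\nu$ has a density as in Sect. 3.

Put
$$q=\lceil\log_2M\rceil,\qquad T(\ell)=\frac nM+\sup_{0<\ell'\le\ell}\bar\tau(\ell').$$
Then $T(1/M)\le2n/M$, and Lemma 2 gives
$$\bar\kappa(\ell)\le Cq^3T(\ell),\qquad \ell\le1.\tag{5}$$

Let $J=(u,v]$ be bounded and contain $k$ evaluations, and let $\delta>0$. Write any $x$ with $|x|\le|J|^{1/2}$ as $j\delta+x'$, where $j$ is an integer, $|j|\le|J|^{1/2}/\delta$ and $|x'|\le\delta$. With $U$ independent and uniform on $[0,\delta]$, compare in turn
$$Y_J,\quad Y_J+U\mathbf 1,\quad Y_J+(U+j\delta)\mathbf 1,\quad Y_J+j\delta\mathbf 1,\quad Y_J+x\mathbf 1 .$$
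The vector $Y_J$ is the sum of the noise and an independent vector. Hence the second comparison costs at most $|j|\,a(k,\delta)$ in total variation, and
$$\tau(J)\le3\sup_{|z|\le\delta}\tau((u,\infty),z)+\frac{|J|^{1/2}}{\delta}\,a(k,\delta).\tag{6}$$

Let $B,b$ be the constants of Lemma 3. For an integer $1\le m\le q$ to be chosen, put $R=B^m$ and suppose that
$$n\le MR^{-22}.\tag{7}$$
Let $\ell\le\ell'\le\min(R\ell,\varepsilon^2)$. Apply (6) with $|J|=\ell'$ and $\delta^2=\ell/R$, so that $|J|^{1/2}/\delta\le R$. Integrate over $u\in[-1,1]$, outside of which $\tau(J)=0$.

By (4) and Jensen's inequality, the last term of (6) contributes at most
$$CR\left(\frac{n\ell'}{M\delta^2}\right)^{1/10}\le\frac CR\le Ce^{-bm}.$$
To the first term we apply Lemma 3, whose intervals have length at most $B^m\delta^2=\ell$. By (5), this term contributes at most $C(e^{-bm}+mq^3T(\ell))$. Consequently
$$T\big(\min(R\ell,\varepsilon^2)\big)\le Cq^4\big(T(\ell)+e^{-bm}\big).$$

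Start at $\ell=1/M\le\varepsilon^2$, where $T(\ell)\le2e^{-bm}$. Since $R\ge2^m$, at most $2q/m$ steps are needed to reach $\varepsilon^2$. Thus
$$T(\varepsilon^2)\le3(Cq^4)^{2q/m}e^{-bm}.$$
Take $m=\lceil C_1\sqrt{q\log q}\,\rceil$, with $C_1$ a sufficiently large absolute constant. Then $m\le q$ for large $q$, and $q^3$ times the last bound tends to zero as $q\to\infty$. Since $M\ge\varepsilon^{-2}$, the hypothesis of Lemma 4 follows from (5) once $\varepsilon$ is below an absolute constant.

We conclude that (7) implies $e_n(\nu)\ge c_0\varepsilon$. Apply this with $2\varepsilon/c_0$ in place of $\varepsilon$. By Lemma 1, the replacement changes $M$ by at most an absolute factor, and the theorem follows. □

The first lemma holds for every $\nu$. Its proof regularizes a location problem by adding randomness to the data, a device also used in [6]. Here one random shift is shared by a whole batch of observations.

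**Lemma 1** *Suppose that $a=a(k,\delta)>0$, and put $\rho=a^2\delta/16$. For $0<\eta\le1$ and $0<\gamma\le1/2$ there is a randomized estimator $\hat\theta\in[-\rho,\rho]$, based on at most $Cka^{-6}\eta^{-2}\log(1/\gamma)$ observations $\theta+\xi_i$, such that*
$$P(|\hat\theta-\theta|>\eta\rho)\le\gamma\qquad\text{for all }|\theta|\le\rho.$$
*Moreover, $M(\varepsilon)$ is finite, (4) holds, and*
$$M(\eta\varepsilon)\le C\eta^{-4}M(\varepsilon),\qquad 0<\eta\le1.\tag{8}$$

*Proof* Choose a Borel set $A\subset\mathbb R^k$ such that $F(\theta)=P(\xi+(\theta+U)\mathbf 1\in A)$ satisfies $F(0)-F(-\delta)=a$. The function $F$ is Lipschitz with constant $1/\delta$.

Let $U'$ be independent and uniform on $[0,a\delta/2]$, and put $H(\theta)=EF(\theta+U')$. Then $|H-F|\le a/4$, and $H'$ is Lipschitz with constant $4/(a\delta^2)$. By the mean value theorem, $H'(\theta_0)\ge a/(2\delta)$ for some $\theta_0$. Hence $H'\ge a/(4\delta)$ on $[\theta_0-\rho,\theta_0+\rho]$.

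Add $\theta_0+U+U'$ to all members of a batch of $k$ observations, and test membership in $A$. This produces a Bernoulli variable with mean $H(\theta_0+\theta)$. By Hoeffding's inequality, $Ca^{-6}\eta^{-2}\log(1/\gamma)$ independent batches determine this mean to within $\eta a^3/64$, with probability at least $1-\gamma$. Projecting onto the range of $H$ on the above interval and inverting gives $\hat\theta$.

Apply this with $\eta/8$ in place of $\eta$, and with $\gamma=1/8$. If $\theta$ is uniform on $[-\eta\rho,\eta\rho]$, the sign of $\hat\theta$ is correct with probability at least $3/4$. Therefore
$$\frac{N(\eta\rho)}{(\eta\rho)^2}\le\frac{Ck}{a^{10}\eta^4\delta^2}.$$
No probability law is invariant under a nonzero translation, so $a(1,\delta)>0$ and $M$ is finite. Taking $\eta=1$ gives (4). Taking $k=N(\delta)$, where $\delta\le\varepsilon$ and $N(\delta)\le2M(\varepsilon)\delta^2$, gives (8). □

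The other three lemmas are in the setting of Sect. 3.

**Lemma 2** *For $\ell>0$ and every integer $q\ge1$,*
$$\bar\kappa(\ell)\le4n2^{-q}\ell+Cq^2\sum_{i=1}^q\bar\tau(2^{-i}\ell).$$

*Proof* Let $J_1,J_2$ be the left and right halves of $J$. Let $\Delta_i$ be the increment of $f$ over $J_i$, and put $A_i=E(\Delta_i\mid Y_{J_i})$. The pairs $(\Delta_i,Y_{J_i})$ are independent, and $Y_J=(Y_{J_1},Y_{J_2}+\Delta_1\mathbf 1)$. Hence $E(\Delta_2-A_2\mid Y_J)=0$, and
$$E(\Delta_1+\Delta_2\mid Y_J)=E(A_1+A_2\mid Y_J)+Z,\qquad Z=E(\Delta_1-A_1\mid Y_J).$$

For measurable $g$ with $|g|\le1$ we have $E[(\Delta_1-A_1)g(Y_{J_1},Y_{J_2})]=0$. Conditioning on $(\Delta_1,Y_{J_1})$ and using (3), we obtain
$$E[(\Delta_1-A_1)g(Y_J)]\le2E\big[|\Delta_1-A_1|\,\tau(J_2,\Delta_1)\big]\le C|J|^{1/2}\tau(J_2).$$
This bounds $\|Z\|_1$. Also $\|Z\|_4\le C|J|^{1/2}$ and $\|Z\|_2\le\|Z\|_1^{1/3}\|Z\|_4^{2/3}$. Since $A_1$ and $A_2$ are independent and centered,
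$$\kappa(J)\le\left(\frac{\kappa(J_1)^2+\kappa(J_2)^2}2\right)^{1/2}+C\tau(J_2)^{1/3}.$$

Divide $J$ into $2^i$ equal parts. Let $K_i$ be the root mean square of $\kappa$ over these parts, and let $\tau_i$ be the mean of $\tau$. The inequalities of Minkowski and Jensen give $K_i\le K_{i+1}+C\tau_{i+1}^{1/3}$. Summing, cubing, and using $K_q\le1$ gives
$$\kappa(J)^3\le4K_q^2+Cq^2\sum_{i=1}^q\tau_i .$$
Integrate over the position of $J$. The integral of $K_q^2$ is at most $n2^{-q}\ell$, because $\kappa$ vanishes on intervals without evaluation points. □

**Lemma 3** *There are absolute constants $B\ge2$ and $0<b\le1/2$ with the following property. If $J_1,\dots,J_m$ are consecutive intervals starting at $u$, with $|J_j|=B^j\delta^2$, then for $|x|\le\delta$,*
$$\tau((u,\infty),x)\le C\Big(e^{-bm}+\sum_{j=1}^m\big(\tau(J_j)+\kappa(J_j)^3\big)\Big).$$

*Proof* We may assume that $x>0$. We may also assume that $\kappa(J_j)^2\le1/2$ for all $j$, since otherwise the bound is trivial. Use the coupling of Sect. 3. We have
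$$E|D_{j-1}|\le\delta+2\Big(\sum_{i<j}|J_i|\Big)^{1/2}\le3|J_j|^{1/2}.$$
By (P2) and (3), the observations differ in one of the $J_j$ with probability at most $4\sum_j\tau(J_j)$. By (P3) with $j_0=1$ and continuity of the paths, it remains to bound $P(D_0,\dots,D_m>0)$.

Condition on $\mathcal G_{j-1}$ and let $X=(D_j-D_{j-1})/|J_j|^{1/2}$. By (P1),
$$EX=0,\qquad1\le EX^2\le4,\qquad EX^4\le48.$$
Hölder's inequality gives $E\max(-X,0)=E|X|/2\ge1/14$. By the Paley–Zygmund inequality, $P(X\le-\beta)\ge\beta$ for an absolute constant $\beta\in(0,1)$. It follows that $P(z+X>0)\le1-\beta+z$ for every $z>0$.

Set $B=(16/\beta)^2$ and
$$V_j=\left(1+\frac{4D_j}{B^{(j+1)/2}\delta}\right)I_{\{D_0,\dots,D_j>0\}}.$$
On $\{D_0,\dots,D_{j-1}>0\}$, with $z=D_{j-1}/|J_j|^{1/2}$,
$$E(V_j\mid\mathcal G_{j-1})\le1-\beta+z+\frac{4(z+2)}{\sqrt B}\le\Big(1-\frac\beta2\Big)(1+4z)=\Big(1-\frac\beta2\Big)V_{j-1}.$$
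Since $V_0\le5$, the required probability is at most $EV_m\le5e^{-\beta m/2}$. □

**Lemma 4** *There are an absolute integer $m_0$ and absolute constants $\eta_0,c_0\in(0,1)$ with the following property. If $0<\varepsilon\le1/2$ and*
$$\bar\tau(\varepsilon^2/m_0)+\bar\kappa(\varepsilon^2/m_0)\le\eta_0,$$
*then $r(\nu)\ge c_0\varepsilon$.*

*Proof* Let $O$ be the set of pairs $(w,w')$ of continuous functions on $[0,1]$, vanishing at $0$, such that

- $\min w<-6$, and $w>-1$ on $[1/4,1]$;
- $-5<\min w'<-4$, and $w'>-1$ on $[0,1/4]\cup[3/4,1]$;
- $w-w'$ takes both signs on $[3/4,1]$.

This set is open and nonempty. Two independent Wiener processes therefore belong to it with some probability $3p_0>0$.

Divide a window $(u,u+\varepsilon^2]$ into $m$ equal intervals $J_j$ and run the coupling with $x=0$. Rescale time to $[0,1]$ and divide the paths by $\varepsilon$. Consider any sequence of such constructions, with arbitrary noise densities, points and windows, along which $m\to\infty$ and $\max_j\kappa(J_j)\to0$.

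The rescaled pairs converge weakly to two independent Wiener processes. Indeed, both marginals are Wiener processes, which gives tightness. By (P1), the increments are martingale differences that satisfy the conditional Lindeberg condition. Their conditional covariance matrices, summed up to time $t$, tend to $t$ times the identity. The martingale central limit theorem [7, Corollary 3.1], applied to linear combinations, gives convergence of the finite-dimensional distributions.

Since $O$ is open, there are an absolute multiple $m_0$ of $4$ and an absolute $\eta_1>0$ such that, for $m=m_0$, the condition
$$\sum_{j=1}^{m_0}\big(\tau(J_j)+\kappa(J_j)^3\big)\le\eta_1\tag{9}$$
implies that the rescaled pair lies in $O$ with probability at least $2p_0$. By (P2) and (3), the observations in the window differ with probability at most $(1+2\sqrt{m_0})\eta_1$. Decrease $\eta_1$ so that this is at most $p_0$.

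Suppose that the window lies in $[0,1]$ and satisfies (9), and put $v=u+\varepsilon^2$. Apply (P3) with $j_0=3m_0/4+1$. Attach the copies $(w,y)$ and $(w'',y'')$, shifted by $f(u)$, to a common independent path and observations on $[0,u]$. This gives two realizations of the original model, with paths $f$ and $f''$.

The events
$$f\ge f(u)-\varepsilon\ \text{ on }[0,u],\qquad f\ge f(v)-\varepsilon\ \text{ on }[v,1]$$
are independent of each other and of the coupling in the window. By the reflection principle, each has probability at least $c\varepsilon$. So with probability at least $c\varepsilon^2$, both occur, the rescaled pair is in $O$, and the observations in the window agree.

In that case the two realizations have identical observations everywhere. Outside the window the paths coincide and exceed $f(u)-2\varepsilon$. Both minimizers lie in the window, and the minima differ by at least $\varepsilon$. No point is within $\varepsilon$ of optimal for both paths. Any output therefore has loss at least $\varepsilon/2$ for one of them, and
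$$P\big(\mathcal L\ge\varepsilon/2,\ t^*\in(u,v)\big)\ge c\varepsilon^2.\tag{10}$$

Take $\eta_0=\eta_1/(4m_0)$. By Markov's inequality, (9) holds on a set of $u\in[0,1-\varepsilon^2]$ of measure at least $1/2$. Some arithmetic progression with step $\varepsilon^2$ contains at least $1/(2\varepsilon^2)$ points of this set. Summing (10) over the corresponding disjoint windows gives $P(\mathcal L\ge\varepsilon/2)\ge c$. □

## 5 Upper bound

The next result shows that Theorem 1 can be improved by at most a subpolynomial factor. As in phase unwrapping [10], the algorithm uses its estimate at one point to resolve the ambiguity at the next. The evaluation points are all fixed in advance.

**Theorem 2** *There are absolute constants $C,\varepsilon_0>0$ such that, for every $\nu$ and $0<\varepsilon\le\varepsilon_0$, with $M=M(\varepsilon)$,*
$$n(\varepsilon,\nu)\le CM\log^2M.$$

*Proof* Choose $\delta\le\varepsilon$ with $k=N(\delta)\le2M\delta^2$. Then $\delta^{-2}\le2M$, and the radius in Lemma 1 satisfies $\delta/64\le\rho\le\delta/16$.

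Let $m=\lceil C_1\delta^{-2}\log M\rceil$, with $C_1$ a large absolute constant. Except with probability at most $4me^{-m\rho^2/8}\le M^{-4}$,
$$|f(t)-f((j-1)/m)|\le\rho/2\quad\text{for }(j-1)/m\le t\le j/m,\ 1\le j\le m.\tag{11}$$

At each point $j/m$, make the evaluations required by Lemma 1 with $\eta=1/2$ and $\gamma=M^{-4}/m$. The total number is at most $Cmk\log M\le CM\log^2M$.

Put $x_0=0$. Subtract $x_{j-1}$ from the observations at $j/m$, apply the estimator to obtain $\hat\theta_j$, and set $x_j=x_{j-1}+\hat\theta_j$. Return the smallest $x_j$, $0\le j\le m$, or its location.

Fix a path satisfying (11). If $|x_{j-1}-f((j-1)/m)|\le\rho/2$, then $|f(j/m)-x_{j-1}|\le\rho$, so Lemma 1 applies at step $j$. By induction and a union bound, (11) holds and all estimates are within $\rho/2$, except with probability at most $2M^{-4}$. The loss is then at most $2\rho\le\varepsilon/8$.

In every case the loss is at most $2\|f\|_\infty+m\rho$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $CM^{-1}\log M$. This is below $\varepsilon/2$ for small $\varepsilon$, since $M\ge\varepsilon^{-2}$. □

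## 6 Attainable rates

The Fisher information $I(\nu)$ is $\int(p')^2/p$ if $\nu$ has an absolutely continuous density $p$, and is infinite otherwise. Huber [8, Sect. 4.4] showed that, for every $\nu$,
$$I(\nu)=\sup_\psi\frac{(\int\psi'\,d\nu)^2}{\int\psi^2\,d\nu},\tag{12}$$
where $\psi$ ranges over compactly supported $C^1$ functions with nonzero denominator. By mollification, smooth $\psi$ suffice.

**Theorem 3** *For every $\nu$, with the convention $\infty^{-1/4}=0$,*
$$e_n(\nu)\ge c\min\{1,(nI(\nu))^{-1/4}\}\quad(n\ge1),\qquad\limsup_{n\to\infty}n^{1/4}e_n(\nu)\le CI(\nu)^{-1/4}.$$
*Thus $e_n(\nu)$ has exact order $n^{-1/4}$ if $I(\nu)<\infty$, and is $o(n^{-1/4})$ otherwise. The lower bound also holds for $r(\nu)$, for any $n$ points.*

*Proof* For the lower bound, let $I=I(\nu)<\infty$. Convolution does not increase Fisher information, so by (2) we may work in the setting of Sect. 3. We have $\|\sqrt{p(\cdot-x)}-\sqrt p\|_2^2\le Ix^2/4$. Subadditivity of the squared Hellinger distance then gives $d(\xi+z,\xi)\le\sqrt I\,\|z\|_2/2$ for $z\in\mathbb R^k$.

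Let $J=(u,u+\ell]$ contain $k$ evaluations, and let $\Delta$ be the increment of $f$ over $J$. Then $\tau(J)\le\sqrt{Ik\ell}$. Comparing $Y_J$ with pure noise, conditionally on $f$, gives
$$\|E(\Delta\mid Y_J)\|_1\le\sqrt{Ik}\;E\Big(|\Delta|\sup_{t\in J}|f(t)-f(u)|\Big)\le C\ell\sqrt{Ik}.$$
Interpolating as in Lemma 2, we get $\kappa(J)^3\le C\sqrt{Ik\ell}$. Hence $\bar\tau(\ell)+\bar\kappa(\ell)\le C\ell\sqrt{nI}$ for $\ell\le1$. Apply Lemma 4 with $\varepsilon=c\min\{1,(nI)^{-1/4}\}$.

For the upper bound we use the classical one-step estimator. Fix $s>I(\nu)^{-1/2}$. By (12), after scaling and centering, there is a smooth bounded $\psi$ with bounded derivatives such that
$$E\psi(\xi_1)=0,\qquad E\psi'(\xi_1)=1,\qquad E\psi(\xi_1)^2\le s^2.$$

Given $2k$ observations $y_i=\theta+\xi_i$, solve $k^{-1}\sum_{i\le k}\arctan(y_i-x)=E\arctan\xi_1$ for $x$. Let $\tilde\theta$ be the projection of the solution onto $[-k,k]$. Monotonicity and Hoeffding's inequality give $P(|\tilde\theta-\theta|>z)\le2e^{-c_\nu kz^2}$ for $0<z\le1$ and $|\theta|\le k$, where $c_\nu>0$ depends on $\nu$. Hence $E(\tilde\theta-\theta)^8=O(k^{-4})$ uniformly in such $\theta$. Put
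$$\hat\theta=\tilde\theta+\frac1k\sum_{i>k}\psi(y_i-\tilde\theta).$$
Given $\tilde\theta$, the bias is $O((\tilde\theta-\theta)^2)$, and the summands are independent and bounded, with variance at most $s^2+O(|\tilde\theta-\theta|)$. Therefore $E(\hat\theta-\theta)^4\le Cs^4k^{-2}$ for all large $k$ and $|\theta|\le k$.

Take $k=\lfloor s\sqrt n\rfloor$ and $m=\lfloor\sqrt n/(2s)\rfloor$. Use this estimator at each $j/m$, $1\le j\le m$, and return the smallest estimate or its location. The event $\|f\|_\infty>k$ contributes $o(n^{-1/4})$ to the error, and we restrict attention to its complement. There the estimation errors $\zeta_j$ satisfy $E(\zeta_j^4\mid f)\le Cm^{-2}$.

Let $h_j=f(j/m)-f^*$, and let $j^*$ minimize $h_j$. The selected index minimizes $h_j+\zeta_j$, so for either problem
$$\mathcal L\le2\big(h_{j^*}+|\zeta_{j^*}|\big)+\sum_j(2|\zeta_j|-h_j)_+ .$$
The first term has expectation at most $Cm^{-1/2}$, by (1). Given $f$, the $j$th summand has expectation at most $Cm^{-1/2}\min\{1,(\sqrt m\,h_j)^{-3}\}$.

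The reflection principle on both sides of $t$ gives $P(f(t)-f^*\le x)\le x^2/\sqrt{t(1-t)}$. Hence $\sum_jP(h_j\le x)\le C(1+mx^2)$. Summing over dyadic ranges of $\sqrt m\,h_j$ yields $E\mathcal L\le Cm^{-1/2}\le C\sqrt s\,n^{-1/4}$ for large $n$. Now let $s\downarrow I(\nu)^{-1/2}$. □

Call a function $G$ on $[0,\infty)$ *admissible* if
$$G(0)=0,\qquad G(x)\ge2x,\qquad0\le G(x')-G(x)\le4(x'-x)\quad\text{for }x\le x'.$$

**Theorem 4** *For every $\nu$ there is an admissible $G$ such that*
$$\log_2n(2^{-x},\nu)=G(x)+o(x),\qquad x\to\infty.\tag{13}$$
*Conversely, for every admissible $G$ and $0<\eta<1$, (13) holds for some $\nu$ with an even continuous density $p$ satisfying $(1-\eta)\varphi\le p\le(1+\eta)\varphi$.*

The choice $G(x)=x/\alpha$ gives $e_n(\nu)=n^{-\alpha+o(1)}$ for any $\alpha\in[1/4,1/2]$.

*Proof* Let $g(x)=\log_2M(2^{-x})$. This function is nondecreasing and is at least $2x$. By (8), $g(x')\le g(x)+4(x'-x)+C$ for $x\le x'$. Therefore
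$$G(x)=\min\Big\{4x,\ \inf_{z\ge0}\big(g(z)+4(x-z)_+\big)\Big\}$$
is admissible and differs from $g$ by a bounded amount. Theorems 1 and 2 now give (13).

For the converse, put $\omega_j=2\pi2^j$ and
$$\alpha_j=\frac{\eta}{8j^2}\,2^{j-G(j)/2},\qquad W(z)=1+\sum_{j\ge1}\alpha_j\cos(\omega_jz),\qquad p=\frac{\varphi W}{\int\varphi W}.$$
Since $\sum\alpha_j\le\eta/4$, the density $p$ has the stated properties. It suffices to show that
$$c\,2^{G(x)}\le M(2^{-x})\le C\eta^{-2}(1+x)^4\,2^{G(x)}.\tag{14}$$

The Fourier transform of $\varphi$ is positive, so termwise integration gives $E\cos(\omega_j\xi_1)\ge\alpha_j/4$. By symmetry,
$$E\sin(\omega_j(\theta+\xi_1))=\sin(\omega_j\theta)\,E\cos(\omega_j\xi_1).$$
Let $\delta=2^{-j-2}$. For $\delta/8\le|\theta|\le\delta$, this expectation has the sign of $\theta$ and has absolute value at least $c\alpha_j$. Using the sign of the corresponding sample mean gives $N(\delta)\le C\alpha_j^{-2}$. Taking $j=\lfloor x\rfloor+1$ proves the upper bound in (14).

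For the lower bound, let $\delta\le2^{-x}$ and choose $j$ with $\delta/8<2^{-j}\le\delta/4$. Let $s$ be the largest multiple of $2^{-j}$ not exceeding $\delta$. A shift by $s$ does not change the terms of $W$ with index at least $j$. Since $2i-G(i)/2$ is nonnegative and nondecreasing in $i$,
$$\big\|\sqrt{p(\cdot+s)}-\sqrt p\big\|_2\le Cs\Big(1+\sum_{i<j}\alpha_i2^i\Big)\le C2^{j-G(j)/2}.$$
Also $d(U-s,U-\delta)\le1/4$. Thus $a(k,\delta)\le1/4+C\sqrt k\,2^{j-G(j)/2}$. It follows that $N(\delta)/\delta^2\ge c2^{G(j)}\ge c2^{G(x)}$. □

For Gaussian noise, replacing equispaced points by quantiles of a suitable beta distribution gains a constant factor [2]. For other noise, every such choice can lose a power of $n$.

**Theorem 5** *For each $n$, prescribe $n$ distinct points of $[0,1]$. There is a noise distribution $\nu$ such that, for infinitely many $n$, $e_n(\nu)\le Cn^{-1/2}$ while every algorithm using the prescribed points has mean error at least $n^{-1/4}/\log n$.*

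*Proof* Write $r_n(\nu)$ for $r(\nu)$ at the prescribed points. We first show that $r_n$ is weakly continuous. An observation at $0$ carries no information and may be dropped.

If $\nu_k\to\nu$, realize the noise vectors, independently of $f$, so that $\xi^{(k)}\to\xi$ almost surely. Let $g_k$ be the piecewise linear function with $g_k(0)=0$ and $g_k(t_i)=\xi_i^{(k)}-\xi_i$ that is constant after the last point. The pairs $(f,\xi^{(k)})$ and $(f+g_k,\xi)$ give the same observations, and their losses differ by at most $2\|g_k\|_\infty\to0$. By the Cameron–Martin theorem, $(f+g_k,\xi)$ converges to $(f,\xi)$ in total variation. So $E\min(\mathcal L,1)$ converges uniformly over output rules, as required.

Since $e_n$ is upper semicontinuous, the sets
$$S_n=\{\nu:\ e_n(\nu)<C_1n^{-1/2},\ \ r_n(\nu)>n^{-1/4}/\log n\}$$
are open. We claim that, for a large absolute constant $C_1$, the union $\bigcup_{n\ge n_0}S_n$ is dense for every $n_0\ge2$.

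Laws with finite Fisher information are dense. Let $\nu_0$ be one, and use Theorem 3 to choose $n\ge n_0$ with $r_n(\nu_0)>n^{-1/4}/\log n$. Let $\nu_K$ be the empirical distribution of $K$ independent samples from $\nu_0$. Almost surely $\nu_K\to\nu_0$, the samples are distinct, and different ordered pairs of distinct samples have different differences.

Under $\nu_K$, evaluate twice at each of $\lfloor n/2\rfloor$ equispaced points. Unless the two noise values at a point coincide, the difference of the observations identifies both of them, and hence the exact function value. If a coincidence occurs, return $0$. By (1), $e_n(\nu_K)\le Cn^{-1/2}+n/K$. Thus $\nu_K\in S_n$ for large $K$, which proves the claim.

The probability measures on $\mathbb R$ form a Polish space under weak convergence. By Baire's theorem, some $\nu$ belongs to infinitely many $S_n$. □
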